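# Learnability and the Vapnik–Chervonenkis Dimension: A One-Sample Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Blumer, Ehrenfeucht, Haussler, and Warmuth that characterizes distribution-free learnability by finite VC dimension. The double sampling argument is replaced by one observation: if an $m$-sample admits a consistent hypothesis of error above $\epsilon$ with probability $q$, then the class labels that same sample in at least $q(1+\epsilon)^m$ ways on average. No second sample, random permutation, tail estimate, or estimate of binomial coefficients is used. The whole theorem is obtained under its original hypotheses, with smaller constants in the upper bound.

Additional Key Words and Phrases: Epsilon-nets, PAC learning, sample complexity, VC dimension

## 1. *Introduction*

Blumer, Ehrenfeucht, Haussler, and Warmuth [1, Theorem 2.1] determined which concept classes can be learned in Valiant's model [12] when computation is unrestricted. They are the classes of finite VC dimension $d$. For such a class, *every* rule that returns a concept consistent with the data succeeds from $O((d\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ examples. The accompanying lower bounds are elementary, and the work lies in this upper bound.

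The proof in [1] adapts the double sampling method of Vapnik and Chervonenkis [13], as applied to $\epsilon$-nets by Haussler and Welzl [5]. The simplest earlier proofs known to us are its textbook versions [6, Chapter 3; 8, Section 10.2]. They take four steps:

(1) Draw a second sample, and show by a binomial tail estimate that a bad hypothesis is likely to make many mistakes on it.

(2) Shuffle the two samples together and take a union bound over the labelings of their union.

(3) Bound the number of labelings by a sum of binomial coefficients, and estimate that sum.

(4) Solve an inequality involving both the sample size and its logarithm.

Komlós, Pach, and Woeginger [7] and Shawe-Taylor, Anthony, and Biggs [10] improve the constants by varying the length of the second sample. Catoni [2] avoids symmetrization, but keeps a second sample and uses PAC-Bayesian inequalities. For finite set systems, Csikós and Mustafa [3] present a folklore argument that replaces the second sample by repeated subsampling, Chernoff bounds, and a recurrence, at a cost in the constants.

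Our argument is as follows. Let $q$ be the probability that some hypothesis of error above $\epsilon$ is correct on $m$ random examples, and fix a set $I$ of positions in the sample. With probability at least $q$, some such hypothesis is correct at all positions outside $I$. The other points are independent of these, so the same hypothesis is wrong at all positions in $I$ with probability at least $\epsilon^{|I|}$. Hence $I$ is the exact set of mistakes of some hypothesis with probability at least $q\epsilon^{|I|}$. Summing over $I$ gives the first inequality in

$$q(1+\epsilon)^m\ \le\ \mathbf E[\text{number of labelings of the sample}]\ \le\ t^{-d}(1+t)^m\qquad(0<t\le1).$$

The second is a form of the Sauer–Shelah lemma [9, 11, 13], and has a direct inductive proof. Taking $t=\epsilon/3$ finishes the argument. Steps (1) and (2) have given way to linearity of expectation, only the induction remains of step (3), and step (4) has disappeared.

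To our knowledge, the first inequality and this use of it are new. It keeps one idea from double sampling, that of selecting a hypothesis on some points and testing it on independent ones. The expected number of labelings is a classical quantity in the theory of Vapnik and Chervonenkis; a recent use of it, to bound the cardinality of a class, appears in [4]. The induction is the standard one, and the weight $t$ is borrowed from the usual derivation of the bound $(em/d)^d$. Our proofs of the lower bounds are those of [1], slightly condensed.

Section 2 states the theorem and proves everything but the upper bound. Section A1 of the Appendix checks that the hypothesis of [1] makes our events measurable, which is automatic when the domain or the class is countable. Section A2 proves the upper bound.

*Notation.* We write $[m]=\{1,\dots,m\}$ and $\bar x=(x_1,\dots,x_m)$. The symbol $\Delta$ stands for symmetric difference, $P^m$ for the product measure, $\log$ for the binary logarithm, and $\ln$ for the natural one. A subset of $X^m$ is called *measurable* if it lies in the $P^m$-completion of the Borel sets.

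## 2. *Learnability*

The setting is that of [1].

*Definitions.* The domain $X$ is a countable set, a cube $[0,1]^n$, or a Euclidean space. A *concept class* $C$ is a nonempty family of Borel subsets of $X$. Labeling each coordinate of $\bar x\in X^m$ by its membership in a *target* $c\in C$ produces an *$m$-sample* of $c$. Let $S_C$ consist of all such samples, for $m\ge1$.

Consider a map $A:S_C\to H$, where the *hypothesis space* $H$ is any family of Borel sets. Call $A$ *consistent* if its output always reproduces the labels of its input. Under a distribution $P$ on $X$, the *error* of a hypothesis $h$ for the target $c$ is $P(h\Delta c)$.

We say that $A$ *$(\epsilon,\delta)$-learns $C$ from $m$ examples* if, for every $P$ and every $c\in C$, the sequences $\bar x$ on which the output of $A$ has error above $\epsilon$ lie in a measurable set of $P^m$-probability at most $\delta$. The class $C$ is *uniformly learnable* if a single map $A$ achieves this for all $0<\epsilon,\delta<1$, with some sample size $m(\epsilon,\delta)$.

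*Definition.* A family $F$ of sets *shatters* a finite set $S$ if every subset of $S$ equals $S\cap f$ for some $f\in F$. The *VC dimension* of a nonempty family is the supremum of the sizes of the sets it shatters.

*Definition.* A concept class is *nontrivial* if it is neither a single concept nor a pair of complementary concepts.

The measurability condition called *well behaved* is recalled in Section A1.

**THEOREM 2.1.** *Suppose that $C$ is nontrivial and well behaved, and let $d$ be its VC dimension.*

(i) *Uniform learnability of $C$ is equivalent to $d<\infty$.*

(ii) *Suppose that $d<\infty$ and $0<\epsilon,\delta<1$.*

(a) *Every consistent $A:S_C\to C$ $(\epsilon,\delta)$-learns $C$ from $m$ examples whenever*

$$m\ \ge\ \frac2\epsilon\left(d\log\frac3\epsilon+\log\frac1\delta\right),\tag{2.1}$$

*and in particular whenever*

$$m\ \ge\ \max\left(\frac4\epsilon\log\frac2\delta,\ \frac{8d}\epsilon\log\frac{13}\epsilon\right).\tag{2.2}$$

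(b) *If a map $A:S_C\to H$, with $H$ arbitrary, $(\epsilon,\delta)$-learns $C$ from $m$ examples, then*

$$m\ \ge\ \max\left(\frac{1-\epsilon}\epsilon\ln\frac1\delta,\ \ d\bigl(1-2(\epsilon(1-\delta)+\delta)\bigr)\right).$$

Condition (2.2) is the one in [1]. It implies (2.1) because a sum of two terms is at most twice the larger. Part (ii)(a) is proved in Section A2, and the other parts are proved here.

**PROOF OF (ii)(b).** Since $C$ is nontrivial, it contains distinct concepts $c_1,c_2$ that are not complements of each other. They agree at some point $a$ and differ at some point $b$. Take $\epsilon<p<1$, and put mass $p$ on $b$ and mass $1-p$ on $a$. On the sequence $(a,\dots,a)$ the two targets give the same sample, and therefore the same hypothesis. For one of the targets this hypothesis is wrong at $b$, so its error exceeds $\epsilon$. Thus $(1-p)^m\le\delta$. Letting $p$ decrease to $\epsilon$ gives

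$$\ln\frac1\delta\ \le\ m\ln\left(1+\frac\epsilon{1-\epsilon}\right)\ \le\ \frac{m\epsilon}{1-\epsilon},$$

which is the first bound.

For the second, let $P$ be uniform on a shattered set of size $k\ge1$. Select one concept for each of the $2^k$ labelings of this set, and draw the target uniformly from these concepts. Given the labeled sample, at least $k-m$ points are unseen, and the label of each is a fair coin toss. The expected error is therefore at least $(k-m)/(2k)$. On the other hand, for each fixed target the expected error is at most $\epsilon+(1-\epsilon)\delta=\epsilon(1-\delta)+\delta$. Comparing the two gives

$$m\ \ge\ k\bigl(1-2(\epsilon(1-\delta)+\delta)\bigr).\tag{2.3}$$

Now take $k=d$, which is positive because $C$ has at least two concepts. □

**PROOF OF (i).** If $d<\infty$, choose for each sample in $S_C$ a concept that generates it, and apply (ii)(a). If $d=\infty$, the proof of (2.3) applies to every $k$. With $\epsilon=\delta=1/4$ it requires $m\ge k/8$ for every $k$, which is impossible. □

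## 3. *Summary and Further Research*

The upper bound comes from comparing two growth rates. If bad consistent hypotheses remain likely, the expected number of labelings of a sample grows at least like $(1+\epsilon)^m$. Finite VC dimension keeps that number below a constant times $(1+t)^m$ for every $t>0$.

We have treated only the deterministic targets of Theorem 2.1. It would be interesting to find an equally short count for the stochastic targets of [1, Section A3], where a hypothesis may disagree with part of the sample.

## *Appendix A*

### A1. *Well-Behaved Classes and Error Patterns*

*Definition.* Given a distribution $P$, a Borel set $b$, and $\epsilon>0$, let $Q^m_\epsilon(b)$ consist of those $\bar x\in X^m$ for which some $h\in C$ with $P(h\Delta b)>\epsilon$ agrees with $b$ at all of $x_1,\dots,x_m$.

The definition of a *well-behaved* class, due to Ben-David [1, Section A1], makes two demands for all $P$, $b$, $\epsilon$, and $m\ge1$. The first is that $Q^m_\epsilon(b)$ be measurable. The second is the measurability of the corresponding event in $X^{2m}$, where $h$ must also disagree with $b$ on at least $\epsilon m/2$ of $m$ further points. We use only the first.

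*Definition.* Fix a target $c$ and a distribution $P$. The *error pattern* of $h$ on $\bar x$ is $\{i\in[m]:x_i\in h\Delta c\}$. Let $F(\bar x)$ be the family of error patterns of all $h\in C$. For $I\subseteq[m]$, put

$$E_I=\{\bar x\in X^m: I\in F(\bar x)\}.$$

**LEMMA A1.1.** *If $C$ is well behaved, then each $E_I$ is measurable.*

**PROOF.** For a Borel set $b$, let $V(b)$ be the set of $\bar x\in X^m$ on which some $h\in C$ agrees with $b$. If $P(h\Delta b)=0$ for some $h\in C$, then the complement of $V(b)$ is null. Otherwise $V(b)=\bigcup_{j\ge1}Q^m_{1/j}(b)$. In both cases $V(b)$ is measurable.

Let $\mathcal B$ be a countable family of Borel sets that shatters every finite subset of $X$. We can use the finite sets if $X$ is countable, and otherwise the finite unions of rational boxes, intersected with $X$. Since $h\Delta c$ agrees with $B$ exactly where $h$ agrees with $c\Delta B$,

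$$E_I=\bigcup_{B\in\mathcal B}\Bigl(V(c\Delta B)\cap\{\bar x: x_i\in B\text{ exactly when }i\in I\}\Bigr).$$

This is a countable union of measurable sets. □

### A2. *Proof of Theorem* 2.1(ii)(a)

Fix a well-behaved class $C$, a target $c$, a distribution $P$, a number $0<\epsilon<1$, and $m\ge1$. Call $h\in C$ *bad* if $P(h\Delta c)>\epsilon$. Write $Q^j=Q^j_\epsilon(c)$ and $q=P^m(Q^m)$. Thus $q$ is the probability that some bad hypothesis is consistent with a random $m$-sample.

**LEMMA A2.1.** $\ \mathbf E\,|F(\bar x)|\ \ge\ q(1+\epsilon)^m$.

**PROOF.** We may assume that a bad hypothesis exists, since otherwise $q=0$. Accordingly, let $Q^0$ be the one-point space $X^0$.

Fix $I\subseteq[m]$ and put $k=|I|$. Let $\bar u$ consist of the $m-k$ coordinates of $\bar x$ outside $I$. Since $Q^m\subseteq Q^{m-k}\times X^k$, we have $\bar u\in Q^{m-k}$ with probability at least $q$. For each such $\bar u$, some bad $h$ makes no mistake on $\bar u$. If the other $k$ points all fall in $h\Delta c$, then $h$ has error pattern $I$. So the section of $E_I$ at $\bar u$ contains $(h\Delta c)^k$, a set of probability at least $\epsilon^k$. Fubini's theorem gives $P^m(E_I)\ge q\epsilon^k$. (Only the sections of $E_I$ are integrated, so $h$ need not depend measurably on $\bar u$.) Therefore

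$$\mathbf E\,|F(\bar x)|=\sum_{I\subseteq[m]}P^m(E_I)\ \ge\ q\sum_{I\subseteq[m]}\epsilon^{|I|}=q(1+\epsilon)^m.\qquad\square$$

**LEMMA A2.2.** *Let $n,d\ge0$ be integers and let $0<t\le1$. If a family $F$ of subsets of $[n]$ shatters no set of size greater than $d$, then $|F|\le t^{-d}(1+t)^n$.*

**PROOF.** We use induction on $n$, for all $d$ at once. If $n=0$, then $|F|\le1\le t^{-d}$. For $n\ge1$, let $F'$ consist of the sets $I\subseteq[n-1]$ for which at least one of $I$ and $I\cup\{n\}$ is in $F$. Let $F''$ consist of those for which both are. Then $|F|=|F'|+|F''|$.

Every set shattered by $F'$ is shattered by $F$. If $F''$ shatters $S$, then $F$ shatters $S\cup\{n\}$. So either $F''$ is empty, or $d\ge1$ and $F''$ shatters no set of size greater than $d-1$. In both cases the induction hypothesis gives

$$|F|\ \le\ t^{-d}(1+t)^{n-1}+t^{1-d}(1+t)^{n-1}=t^{-d}(1+t)^n.\qquad\square$$

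**THEOREM A2.1.** *If $C$ has VC dimension $d<\infty$, then for every $0<t\le1$,*

$$q\ \le\ t^{-d}\left(\frac{1+t}{1+\epsilon}\right)^m.$$

**PROOF.** Suppose that $F(\bar x)$ shatters $S\subseteq[m]$. With $c$ fixed, error patterns and labelings determine each other, so $C$ labels $(x_i)_{i\in S}$ in all $2^{|S|}$ ways. These points are then distinct and shattered by $C$, whence $|S|\le d$. Lemma A2.2 now gives $|F(\bar x)|\le t^{-d}(1+t)^m$ for every $\bar x$. Combine this with Lemma A2.1. □

**PROOF OF THEOREM 2.1(ii)(a).** Take $t=\epsilon/3$. We have $1+\epsilon\ge2^\epsilon$ by convexity of $2^x$ on $[0,1]$. Also $1+\epsilon/3\le e^{\epsilon/3}\le2^{\epsilon/2}$, because $e^2<8$. Hence

$$q\ \le\ (3/\epsilon)^d\,2^{-\epsilon m/2},$$

and (2.1) says precisely that the right side is at most $\delta$. A consistent $A:S_C\to C$ can return a bad hypothesis only when $\bar x\in Q^m$, which is a measurable set of probability $q\le\delta$. This completes the proof of Theorem 2.1. □

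*Remark.* A smaller $t$ improves the leading constant. For $0<\gamma<1$ and $t=\gamma\epsilon$, we have $(1+t)/(1+\epsilon)\le\exp(-(1-\gamma)\epsilon/(1+\epsilon))$. By Theorem A2.1 it therefore suffices that

$$m\ \ge\ \frac{1+\epsilon}{(1-\gamma)\epsilon}\left(d\ln\frac1{\gamma\epsilon}+\ln\frac1\delta\right).$$

With $\gamma=1/\ln(1/\epsilon)$, this bound is $(1+o(1))(d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$ as $\epsilon\to0$, which recovers the leading constant of [7].
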